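# Single-Symbol Multi-Version Codes with Side Information and the Limits of Separate Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-version coding with side information, $n$ servers receive arbitrary subsets of $\nu$ versions of a $K$-bit message, and each server knows which versions its neighbors in a graph have received. Complete side information allows a storage cost of $K/c$, where $c$ is the overlap of the read and write quorums. Suppose that each server misses at most $d$ others and is missed by at most $d$ others. Known constructions cost about $K/(c-s)$, with an overhead $s$ that grows linearly in $\nu$ and in the number $f$ of servers that a write may skip. We show that $s=O(\sqrt{nd}\,\log(n\nu))$ is achievable on every such graph and for all quorum sizes, with each server storing one Reed–Solomon symbol of one version. If $c=\Omega(n)$ and $d\log^2(n\nu)=o(n)$, the cost is therefore $(1+o(1))K/c$. The construction is not computationally efficient. We also prove two converses for codes that encode the versions separately. When $c,f=\Omega(n)$ and $d\log^2(n\nu)=o(n)$, such codes need overhead $\Omega(\sqrt{nd\log\nu})$ on the multi-hop ring. When $c,f=\Omega(n)$ and $\nu=2$, they gain asymptotically nothing from side information on a random graph that lacks a fraction $\omega(1/\log n)$ of its edges.

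## I. Introduction

The objects in a key-value store are overwritten constantly, and an update reaches different servers at different times. If an object is erasure coded, a reader needs many codeword symbols of the same version. A server that does not know how far an update has spread cannot tell which version is worth keeping. Wang and Cadambe [2] formalized this difficulty as *multi-version coding* and showed that the benefit of erasure coding fades as the number of concurrent versions grows. Related bounds hold for shared memory emulation [3], [4].

Ali, Cadambe, Llorca and Tulino [1] asked how much of the benefit returns if servers learn, along the edges of a graph, which versions other servers hold. In their codes, a server favors the latest version that could be complete given what it sees. The cost is governed by the number of servers that one incomplete version can mislead. This works well when there are few versions and writes reach almost all servers. However, each additional version can mislead new servers. Moreover, if a write may skip a constant fraction of the system, one missing edge per server can mislead a constant fraction of the servers.

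In this paper, we study how far these codes can be improved without mixing versions inside a stored symbol. The servers do not need to identify the latest complete version. They only need to agree on some version that is at least as recent and is nearly complete. We show that such a version can be selected by a deterministic rule whose outcome, on a dense graph, almost all servers can predict in every state. We then prove lower bounds showing that little further improvement is possible for codes of this type when both the quorum overlap and the fault tolerance are linear in $n$.

## II. Background and Summary of Contributions

### A. Multi-Version Coding with Side Information

A write is complete once it reaches $c_W$ servers, and a read contacts $c_R$ servers. Put $c=c_W+c_R-n$ and $f=n-c_W$. We say that a code has *overhead* $s$ if its storage cost is $K/(c-s)$. Complete side information gives overhead zero, while the decentralized model of [2] costs roughly $\nu K/(c+\nu-1)$.

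The constructions of [1] depend on a graph parameter $\overline m$, the size of the $c_W$-CSMECS. They cost $(c+\overline m)K/c^2$ for two versions and have overhead $(\nu-1)\overline m$ in general. On a regular graph in which each server misses $d$ others, $\overline m\le (f+1)d$. The converses of [1] apply to all codes with $\nu=2$. On the multi-hop ring with $d<c$, they give an overhead of at least about $d/3$. They also show that side information can be useless when $c=3$.

### B. Contributions

We call a code *separate* if each part of a stored symbol depends on a single version. The codes of [1] and [2] are separate, and the lower bound of [4] makes a similar restriction (see the discussion in [3]).

1. **Construction (Theorem 1).** If each server misses, and is missed by, at most $d$ others, a separate code achieves overhead $75\sqrt{nd}\,\ln(20n\nu)$, provided this is less than $c$. The bound does not involve $f$, and it is logarithmic rather than linear in $\nu$.
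2. **Converse for the multi-hop ring (Theorem 2).** If $c,f=\Omega(n)$ and $d\log^2(n\nu)=o(n)$, every separate code has overhead $\Omega(\sqrt{nd\log\nu})$ for large $K$. In this regime, the best overhead of separate codes is thus determined up to a logarithmic factor.
3. **Converse for random graphs (Theorem 3).** Let $c,f=\Omega(n)$ and $\nu=2$, and delete each edge of the complete graph with probability $\omega(1/\log n)$. With high probability, separate codes cost $(2-o(1))K/c$ for large $K$, as they do without side information. Hence the logarithm of $n$ cannot be removed entirely from Theorem 1.

Our converses make no claim about codes that mix versions.

### C. Related Techniques

Random conjunctions are a classical way to approximate thresholds [5], [6]. Our prediction rule builds on the halving principle of online learning [7], and its analysis resembles leave-one-out arguments [8]. Both converses compare states that some servers cannot distinguish, as in [1] and [2]. The second also charges hypercube edges to their endpoints as in [8], and repeatedly fixes influential variables as in [9], using Friedgut's theorem [10]. The main new ingredient is a decision tree that has only polynomially many leaves whenever all but a small fraction of its inputs are fixed.

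### Organization of the paper

Section III gives the model and Section IV the construction. Section V states the lower bounds, which are proved in the appendices. Section VI contains examples, and Section VII concludes.

## III. System Model

We use the model of [1]. We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2. There are $n$ servers, forming a set $\mathcal N$, and versions $\mathbf W_1,\dots,\mathbf W_\nu\in[2^K]$, where a larger index means a later version. We assume $1\le c_W,c_R\le n$ and $c\ge1$.

In a *state* $\mathbf S$, server $i$ holds the versions in $\mathbf S(i)\subseteq[\nu]$. The set of holders of version $u$ is $\mathcal A_{\mathbf S}(u)$, and $u$ is *complete* if $|\mathcal A_{\mathbf S}(u)|\ge c_W$. We let $L_{\mathbf S}$ be the latest complete version, with $L_{\mathbf S}=0$ if there is none.

A directed graph $\mathcal G$ assigns each server a neighborhood $\mathcal H_i\ni i$. Server $i$ *sees* the servers in $\mathcal H_i$ and *misses* the others. Its *view* is $(\mathbf S(j))_{j\in\mathcal H_i}$.

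**Definition 1 (Multi-version code with side information).** A code has an encoder for each server $i$ and each view, which maps the versions held by $i$ to a symbol in $[q]$. It has a decoder for each state $\mathbf S$ and each set $\mathcal R$ of $c_R$ servers. From the symbols of $\mathcal R$, and for all values of the versions, the decoder returns $\mathbf W_u$ for some $u\ge L_{\mathbf S}$ if $L_{\mathbf S}\ge1$, and NULL otherwise. The *storage cost* is $\alpha=\log q$.

**Definition 2 (Separate code).** A code is *separate* if server $i$ stores a tuple $(X_{i,u})_{u\in\mathbf S(i)}$, where $X_{i,u}$ is a function of $\mathbf W_u$ with at most $2^{\alpha_{i,u}}$ values and $\sum_u\alpha_{i,u}\le\alpha$. The functions and the allocations $\alpha_{i,u}$ may depend arbitrarily on the view. We set $\alpha_{i,u}=0$ for $u\notin\mathbf S(i)$.

**Definition 3 (Deficiency).** The graph $\mathcal G$ has *deficiency* at most $d$ if each server misses at most $d$ servers and is missed by at most $d$ servers. Throughout, $d\ge1$.

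## IV. Coding With Side Information

The version to be stored will be selected by a decision tree whose tests each involve few servers. A server runs the tree on its view and has to guess whenever a test involves a server that it misses. If it guesses the branch that contains more of the leaves still possible, every wrong guess halves the number of such leaves. What matters, therefore, is the number of leaves near the true state, and not the size or depth of the tree. Section IV-A makes this precise, and Section IV-B builds a tree in which this number is polynomial.

### A. The Local Size of a Selection Tree

For $U\subseteq\mathcal N$, let $[\mathbf S]_U$ be the set of states that agree with $\mathbf S$ at all servers outside $U$.

**Definition 4 (Selection tree).** A *selection tree of width $B$* is a finite binary tree in which each internal node $z$ carries a test that depends only on the states of a set $Q_z$ of at most $B$ servers. Each leaf has a label in $\{0,\dots,\nu\}$, and $g(\mathbf S)$ is the label of the leaf that $\mathbf S$ reaches.

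- The tree has *margin* $\Delta$ if $g(\mathbf S)\ge L_{\mathbf S}$ and $|\mathcal A_{\mathbf S}(g(\mathbf S))|\ge c_W-\Delta$ whenever $L_{\mathbf S}\ge1$.
- It has *local size* at most $\sigma$ if, for all $\mathbf S$ and all $U$ with $|U|\le n/B$, the states in $[\mathbf S]_U$ reach at most $\sigma$ leaves.

**Lemma 1.** Let $\mathcal G$ have deficiency at most $d$. Consider a selection tree of width $B$ and local size at most $\sigma$, where $2Bd\le n$. Each server can compute a guess from its view so that, in every state $\mathbf S$, at most $8Bd\log\sigma$ guesses differ from $g(\mathbf S)$.

*Proof.* Let $m=\lfloor n/(2Bd)\rfloor+1$, so that
$$n/m\le 2Bd,\qquad (m-1)Bd\le n/2,\qquad md\le n/B .$$
Fix a state $\mathbf S$. For a tuple $\mathbf i\in\mathcal N^m$, let $U(\mathbf i)$ be the set of servers missed by at least one entry of $\mathbf i$. Then $|U(\mathbf i)|\le n/B$.

The *weight* that $\mathbf i$ gives to a node is the number of leaves in its subtree that are reached by states in $[\mathbf S]_{U(\mathbf i)}$. At an internal node, $\mathbf i$ *favors* the child of greater weight, with ties going to the left child. Every server that occurs in $\mathbf i$ can compute these weights, since it sees all servers outside $U(\mathbf i)$.

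Say that $\mathbf i$ is *surprised* at a node on the path of $\mathbf S$ if the path continues to the child that $\mathbf i$ does not favor. Along the path, the weight starts at no more than $\sigma$, never increases, and ends at 1. Each surprise at least halves it. Hence each tuple is surprised at most $\log\sigma$ times.

Call server $i$ *blind* at $z$ if it misses a server in $Q_z$. At most $Bd$ servers are blind at any node. Server $i$ walks down from the root by the following rule, and guesses the label of the leaf it reaches.

- If $i$ is not blind at $z$, it evaluates the test.
- Otherwise, it polls all tuples $(i,i_2,\dots,i_m)$ in which none of $i_2,\dots,i_m$ is blind at $z$, and moves to a child favored by at least half of them.

The number of tuples polled is at least $(n-Bd)^{m-1}\ge n^{m-1}/2$.

For $z$ on the path of $\mathbf S$, let $e_z$ be the number of servers whose rule at $z$ leaves the path. Each such server $i$ is blind at $z$ and polls at least $n^{m-1}/4$ tuples that are surprised at $z$. Moving $i$ to any of the $m$ positions does not change $U(\mathbf i)$. All tuples obtained in this way are distinct, because $i$ is their only blind entry. Counting surprises in two ways gives
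$$\sum_z e_z\cdot \frac{m\,n^{m-1}}{4}\le n^m\log\sigma .$$
Thus $\sum_z e_z\le 4(n/m)\log\sigma\le 8Bd\log\sigma$. A server with a wrong guess must leave the path at some node, which proves the lemma. ∎

### B. A Selection Tree of Polynomial Local Size

Let $\Omega$ be a set of $3n$ points. A *list* is a finite sequence of entries from $\Omega^B$. A set $P\subseteq\Omega$ *contains* an entry if it contains all its coordinates. If $P$ contains some entry, $\mathrm{first}(P)$ denotes the position of the first one.

**Lemma 2.** For every $B\ge1$ and every threshold $0<T\le3n$, there is a random list with the following properties.

(a) With probability one, every $P$ with $|P|\ge T$ contains an entry.

(b) With probability one, for all $P^-\subseteq P^+$ with $|P^-|\ge n$ and $|P^+\setminus P^-|\le n/B$, the position $\mathrm{first}(P)$ takes at most $12n$ values over the sets $P^-\subseteq P\subseteq P^+$.

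(c) For $\delta\ge0$, a fixed $P$ with $|P|\le T-\delta$ contains an entry with probability at most $10n\,e^{-\delta B/(3n)}$.

*Proof.* Let $\tau=T/(3n)$, and draw $\ell=\lceil4n\tau^{-B}\rceil\le5n\tau^{-B}$ entries independently and uniformly. The statement in (a) fails with probability at most $2^{3n}e^{-4n}<1/4$.

For (b), fix $P^-$ and $P^+$, and go through the entries contained in $P^+$ in order. Each of them is contained in $P^-$ independently, with probability
$$(|P^-|/|P^+|)^B\ge(1+1/B)^{-B}\ge1/e .$$
The position $\mathrm{first}(P)$ belongs to one of these entries, and it is no later than the first entry contained in $P^-$. So more than $12n$ values can occur only if none of the first $12n$ of these entries is contained in $P^-$. There are at most $3^{3n}$ pairs $(P^-,P^+)$. The statement in (b) therefore fails with probability at most $27^n(1-1/e)^{12n}<1/4$.

Condition on both statements, which at most doubles the probability of any event. The probability in (c) is then at most
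$$2\ell\Big(\frac{T-\delta}{3n}\Big)^B\le10n\Big(1-\frac\delta T\Big)^B\le10n\,e^{-\delta B/(3n)}. \qquad ∎$$

**Lemma 3.** Let $\lambda=\ln(20n\nu)$ and $B\ge27\lambda$. There is a selection tree of width $B$, margin $27n\lambda/B$ and local size at most $(20n\nu)^4$.

*Proof.* Let $\Omega=\mathcal N\cup\Omega_0\cup\Omega_1$, where $\Omega_0$ and $\Omega_1$ each consist of $n$ new points. Put
$$P_u(\mathbf S)=\mathcal A_{\mathbf S}(u)\cup\Omega_1,\qquad \overline P_u(\mathbf S)=\Omega\setminus P_u(\mathbf S).$$
Let $\delta=9n\lambda/B$, so that $n/B\le\delta\le n/3$. Define the thresholds
$$T_1=n+c_W,\qquad T_2=2n-c_W+3\delta .$$

*The procedure.* A *round* uses two lists from Lemma 2, with thresholds $T_1$ and $T_2$.

1. For $u=\nu,\nu-1,\dots,1$, test the entries of the first list, in order, for containment in $P_u(\mathbf S)$. Stop at the first success, say for version $u$ at position $a$. If there is no success, output 0.
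2. Test the entries of the second list, in order, for containment in $\overline P_u(\mathbf S)$. If there is no success, output $u$. Otherwise stop at the first success, say at position $b$. The round is then *inconclusive*, with *record* $(u,a,b)$.

An inconclusive round is followed by another round. A *history* is the sequence of records produced so far, and every history has its own independent pair of lists. Each test depends on at most $B$ servers.

*Margin.* Let $L_{\mathbf S}\ge1$. Since $|P_{L_{\mathbf S}}(\mathbf S)|\ge T_1$, property (a) shows that Step 1 always finds some $u\ge L_{\mathbf S}$. If $u$ is output, (a) also gives $2n-|\mathcal A_{\mathbf S}(u)|<T_2$, that is, $|\mathcal A_{\mathbf S}(u)|>c_W-3\delta$.

*One round.* Fix $\mathbf S$ and $U$ with $|U|\le n/B$. For $\mathbf S'\in[\mathbf S]_U$,
$$P_u(\mathbf S)\setminus U\subseteq P_u(\mathbf S')\subseteq P_u(\mathbf S)\cup U,$$
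and the same holds for $\overline P_u$. The sets on the left have at least $n$ points. By (b), the states in $[\mathbf S]_U$ can halt in a given round in at most $12n\nu+1$ ways, and can produce at most $M=144n^2\nu$ records.

Call a round *open* if it would be inconclusive for some state in $[\mathbf S]_U$. This requires a version $u$ such that $P_u(\mathbf S)\cup U$ contains an entry of the first list and $\overline P_u(\mathbf S)\cup U$ contains an entry of the second. Now
$$|P_u(\mathbf S)\cup U|+|\overline P_u(\mathbf S)\cup U|=3n+|U|\le(T_1-\delta)+(T_2-\delta),$$
so (c) applies to at least one of these two sets. A round is therefore open with probability at most
$$p=10n\nu\,e^{-3\lambda}=\frac1{800n^2\nu^2}.$$
In particular, $eMp<1/2$.

*All rounds.* Start a queue with the empty history. At each step, remove a history, reveal its lists, and insert its extension by every record that a state in $[\mathbf S]_U$ would produce from these lists. Each step reveals fresh lists. It inserts at most $M$ histories, and none unless the round is open.

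Let $r=n(\nu+1)$. If the queue is not empty after $rM$ steps, at least $r$ of these steps were open. This has probability at most
$$\binom{rM}{r}p^r\le(eMp)^r<2^{-r}.$$
There are at most $2^r$ pairs $(\mathbf S,U)$. Hence we can fix the lists so that, for every pair, the states in $[\mathbf S]_U$ reach at most $rM$ histories.

In particular, the procedure halts in every state. Replacing the subtrees that no state reaches by leaves gives a finite tree. Its local size is at most
$$rM(12n\nu+1)\le3744\,n^4\nu^3\le(20n\nu)^4. \qquad ∎$$

### C. Code Construction

**Construction 1.** Let $\mathcal G$ have deficiency at most $d$, and suppose that
$$s:=75\sqrt{nd}\,\ln(20n\nu)<c .$$
Let $k=\lceil c-s\rceil$, and let $K\ge k\log n$ be a multiple of $k$. Encode each version with an $(n,k)$ Reed–Solomon code over the field of size $2^{K/k}$. Take the tree of Lemma 3 with $B=\lfloor\sqrt{n/d}\rfloor$. Server $i$ computes the guess $u$ of Lemma 1. It stores its codeword symbol of $\mathbf W_u$ if it holds version $u$, and stores zero otherwise.

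**Theorem 1.** Under the conditions stated in Construction 1, it is a separate multi-version code with side information, and its storage cost satisfies
$$\alpha\le\frac{K}{c-75\sqrt{nd}\,\ln(20n\nu)} .$$

*Proof.* Since $s<n$, we have $\sqrt{n/d}>75\lambda>200$. Hence $B\ge0.99\sqrt{n/d}\ge27\lambda$ and $2Bd\le n$, so Lemmas 1 and 3 apply. The margin is at most $28\lambda\sqrt{nd}$. The number of wrong guesses is at most
$$8Bd\cdot\frac{4\lambda}{\ln2}\le47\lambda\sqrt{nd}.$$
Let $L_{\mathbf S}\ge1$. At least $c_W-s$ servers both hold and guess the version $g(\mathbf S)\ge L_{\mathbf S}$. A read set omits $n-c_R$ servers, so it includes at least $\lceil c-s\rceil=k$ of them. Their symbols determine $\mathbf W_{g(\mathbf S)}$. Each server stores $K/k$ bits. ∎

**Remark 1.** If $c=\Omega(n)$ and $d\log^2(n\nu)=o(n)$, the cost is $(1+o(1))K/c$. This matches complete side information to first order.

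**Remark 2.** The decoder does not need to know the state if each server also stores the index of its version. When a complete version exists, it can decode the latest version of which it receives $k$ symbols.

## V. Lower Bounds on the Storage Costs

Both converses start from the following property of separate codes. It allows for the possibility that the version returned depends on the values of the messages.

**Lemma 4.** Consider a separate code, a state with $L_{\mathbf S}\ge1$ and a read set $\mathcal R$. Some version $u\ge L_{\mathbf S}$ satisfies $\sum_{i\in\mathcal R}\alpha_{i,u}\ge K-\log\nu$.

*Proof.* Let the versions be independent and uniform. For some $u\ge L_{\mathbf S}$, the output equals $\mathbf W_u$ with probability at least $1/\nu$. Once the other versions are fixed, the output takes at most $2^{\sum_{i\in\mathcal R}\alpha_{i,u}}$ values. Hence $1/\nu\le2^{\sum_{i\in\mathcal R}\alpha_{i,u}-K}$. ∎

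### A. Lower bound for a multi-hop topology

In the multi-hop topology of [1], $\mathcal N=\mathbb Z_n$ and $\mathcal H_i=\{i-h,\dots,i+h\}$. Its deficiency is $d=n-2h-1$.

**Theorem 2.** Let $\nu\ge2$, $d=n-2h-1\ge1$ and $F=\min\{c,f\}$. Every separate code on the multi-hop topology satisfies
$$\alpha\ge\frac{K-\log\nu}{c-s_0},\qquad\text{where}\quad s_0=\min\Big\{\frac F{400},\ \frac{\sqrt{Fd\ln\nu}}{28}\Big\}-d .$$

The proof is in Appendix A. The idea is that a code with small overhead must abandon a version soon after it stops being complete. We choose a distribution on states in which the versions lie in this narrow window. On average, there are many arcs of the ring from which deleting the decoded version changes the choice of version. The servers opposite such an arc cannot see the deletion, so they waste storage in one of the two states.

**Corollary 1.** Let $c,f=\Omega(n)$, $\nu\ge2$ and $d\log^2(n\nu)=o(n)$. In the limit of large $K$, the least overhead of a separate code on the multi-hop topology is
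$$\Omega\big(\sqrt{nd\log\nu}\big)\quad\text{and}\quad O\big(\sqrt{nd}\,\log(n\nu)\big).$$

This follows from Theorems 1 and 2, since $\sqrt{Fd\ln\nu}=o(F)$ and $d=o(\sqrt{nd})$.

### B. Lower bound for a random topology

Let $\mathcal G_{n,\varepsilon}$ be the random graph in which $i$ misses $j$ with probability $\varepsilon$, independently for all ordered pairs $i\ne j$.

**Theorem 3.** For every $0<\gamma\le1/2$ there is a constant $C$ with the following property. Let $\nu=2$, $\min\{c,f\}\ge\gamma n$ and $\varepsilon\ge C/\ln n$. With probability tending to 1 as $n\to\infty$, every separate code on $\mathcal G_{n,\varepsilon}$ satisfies
$$\alpha\ge(2-3\gamma)\frac{K-1}{c}.$$

The proof is in Appendix B. A cheaper code would need its average allocation to jump when a single server changes state. The servers that miss this change form a random sample of the system, so only a few such jumps can be charged to each state. This yields a Boolean function of small total influence on every subcube, and we show that such a function cannot separate light inputs from heavy ones.

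Without side information, two versions can be stored at cost at most $2K/c$: each server keeps a symbol of its latest version from an MDS code of dimension $\lceil c/2\rceil$ (see [2]). Also, $\mathcal G_{n,\varepsilon}$ has deficiency $O(\varepsilon n+\log n)$ with high probability. Theorems 1 and 3 therefore give the following.

**Corollary 2.** Let $\nu=2$ and $c,f=\Omega(n)$. With high probability, and in the limit of large $K$, the least cost of a separate code on $\mathcal G_{n,\varepsilon}$ is
$$(1+o(1))\frac Kc\ \text{ if }\ \varepsilon=o\Big(\frac1{\log^2n}\Big),\qquad (2-o(1))\frac Kc\ \text{ if }\ \varepsilon=\omega\Big(\frac1{\log n}\Big).$$

## VI. Examples

We compare our bounds with those of [1] on the multi-hop topology. By [1, Lemma 1], $\overline m$ is the maximum, over sets $A$ of $c_W-1$ servers, of the number of servers in $A$ that miss some server outside $A$.

**Example 1 (A constant fraction of failures).** Let $n\ge8$ be a multiple of 4 and $c_W=c_R=3n/4$, so that $c=n/2$. Server $i$ misses server $i+n/2$. Placing $n/4$ consecutive servers inside $A$ and their opposites outside shows that $\overline m\ge c/2$ for every $d\ge1$. The first construction of [1] then costs at least $1.5K/c$, and the second does not apply for $\nu\ge3$.

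Now let $d=\Theta(\sqrt n)$ and $2\le\nu\le n^{10}$. Theorem 1 gives overhead $O(n^{3/4}\log n)$, and hence cost $(1+o(1))K/c$. By Theorem 2, every separate code has overhead $\Omega(n^{3/4})$ for large $K$.

**Example 2 (Many versions).** Let $n$ be even, $d=1$ and $c_W=c_R=n$, so that $\overline m=1$. The second construction of [1] has overhead $\nu-1$. It is better than ours for small $\nu$, but it costs $(1+o(1))K/n$ only if $\nu=o(n)$. Theorem 1 achieves this cost for all $\nu=2^{o(\sqrt n)}$. Theorem 2 gives nothing here, since $f=0$.

## VII. Conclusion

When $c=\Omega(n)$ and $d\log^2(n\nu)=o(n)$, partial side information is as good as complete side information to first order, and one MDS symbol per server suffices. If also $f=\Omega(n)$, our overhead on the multi-hop topology is optimal among separate codes up to a logarithmic factor.

The results are asymptotic. The constants are large, and the selection tree is obtained by a probabilistic argument and is not efficient to evaluate. We have not closed the logarithmic gaps in Corollaries 1 and 2, and we have not determined the best overhead of separate codes for small $f$.

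## Appendix A: Proof of Theorem 2

We may assume $K>\log\nu$. Apply Lemma 4 to a state with a single, complete version that has exactly $c$ holders in the read set. This gives $c\alpha\ge K-\log\nu$. Define $s\ge0$ by $(c-s)\alpha=K-\log\nu$. We must show that $s\ge s_0$.

Let $b=\lceil d/2\rceil$. If $F<32b$, then $s_0<0$ and we are done. Otherwise put
$$r=8\Big\lfloor\frac F{16b}\Big\rfloor,\qquad t=\frac{3r}8,\qquad \Lambda=\Big\lfloor\frac sb\Big\rfloor+1,$$
so that $F/4\le rb\le F/2$. It suffices to prove
$$\Lambda\ge\min\Big\{\frac r{96},\sqrt{\frac{r\ln\nu}{96}}\Big\}.\tag{1}$$
Indeed, (1) and $d/2\le b\le d$ give
$$s\ge b\Lambda-b\ge\min\Big\{\frac F{384},\sqrt{\frac{Fd\ln\nu}{768}}\Big\}-d\ge s_0 .$$
In proving (1), we may assume $\Lambda\le r/8$.

**The states.** For $k\in[r]$, define the arcs
$$I_k=\{(k-1)b,\dots,kb-1\},\qquad J_k=I_k+h+b .$$
Since $h+b=\lfloor n/2\rfloor$ and $rb\le n/4$, these $2r$ arcs are disjoint. For $i\in I_k$ and $j\in J_k$,
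$$h+1\le j-i\le h+2b-1\le n-h-1 .$$
Thus every server in $I_k$ misses all of $J_k$.

Fix a read set $\mathcal R$ of size $c_R=c+f$ that contains all the arcs. Let $x$ be a binary $r\times\nu$ matrix with column weights $w_u=w_u(x)$. It defines a state as follows.

- The servers in $J_k$ hold version $u$ if and only if $x_{k,u}=1$.
- The servers in the arcs $I_k$, the servers outside $\mathcal R$, and a fixed set of $c-(r+t)b\ge0$ further servers in $\mathcal R$ hold all versions.
- The remaining $f-(r-t)b\ge0$ servers hold nothing.

Version $u$ has $c+(w_u-t)b$ holders in $\mathcal R$, and it is complete exactly when $w_u\ge t$.

Fix the first column to have weight $t$, so that version 1 is always complete. Let $\mathcal X$ be the set of matrices with this first column in which all weights lie in $[t-\Lambda,t+\Lambda]\subseteq[r/4,r/2]$. For $x\in\mathcal X$, let $g(x)$ be a version given by Lemma 4. It has at least $c-s$ holders in $\mathcal R$, so
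$$w_{g(x)}(x)>t-\Lambda.\tag{2}$$

Define $a_{k,u}(x)=\frac1{b\alpha}\sum_{i\in I_k}\alpha_{i,u}$. This quantity does not depend on row $k$ of $x$, and $\sum_ua_{k,u}(x)\le1$. The holders of $g(x)$ in $\mathcal R$ have total storage at most $(c+\Lambda b)\alpha$, and at least $(c-s)\alpha$ of it is allocated to $g(x)$. They include all the arcs $I_k$. Therefore
$$\sum_{k}\sum_{u\ne g(x)}a_{k,u}(x)\le\sum_{k}\big(1-a_{k,g(x)}(x)\big)\le2\Lambda.\tag{3}$$

**The distribution.** Let $\rho=\nu^{1/\Lambda}$. Define a distribution $\mu$ on $\mathcal X$ by drawing columns $2,\dots,\nu$ independently. Each has weight $w\in[t-\Lambda,t+\Lambda]$ with probability proportional to $\rho^{-w}$, and is uniform given its weight.

Shifting weights by $\Lambda$ shows that $\Pr(w_u<t)\le\nu\Pr(w_u\ge t)$. So each version $u\ge2$ is complete with probability at least $1/(\nu+1)$, and
$$\Pr(g\ge2)\ge1-(1+1/\nu)^{-(\nu-1)}\ge1/3.\tag{4}$$

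A *move* $x\to y$ changes one entry $(k,u)$ from 1 to 0, where $x,y\in\mathcal X$. With $w=w_u(x)\le r/2$,
$$\frac{\mu(x)}{\mu(y)}=\frac{w}{\rho\,(r-w+1)}\le1.\tag{5}$$
Give this move the *flow* $\mu(x)/w$. Call it an *exit* if $g(x)=u\ne g(y)$.

**There are many exits.** Fix $u\ge2$ and consider only the moves in column $u$. By (2), a matrix $x$ with $g(x)=u$ has $w_u(x)$ outgoing moves, with total flow $\mu(x)$. By (5), the total flow into any matrix $y$ is at most $\mu(y)/\rho$. Hence the moves that leave the set $\{g=u\}$ carry flow at least $(1-1/\rho)\Pr(g=u)$. Sum over $u$, and use (4) and $w\ge r/4$, to get
$$\sum_{\text{exits }x\to y}\mu(x)\ge\frac r{12}\Big(1-\frac1\rho\Big)\ge\frac r{24}\min\Big\{1,\frac{\ln\nu}\Lambda\Big\}.\tag{6}$$

**Each exit wastes storage.** For an exit at entry $(k,u)$, we have $a_{k,u}(x)=a_{k,u}(y)$. With (5), this gives
$$\mu(x)\le\mu(x)\big(1-a_{k,g(x)}(x)\big)+\mu(y)\,a_{k,u}(y).$$
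An exit is determined by the pair $(x,k)$. It is also determined by the triple $(y,k,u)$, in which $u\ne g(y)$. Summing over exits and applying (3) to each of the two terms gives
$$\sum_{\text{exits }x\to y}\mu(x)\le4\Lambda .$$
Together with (6), this proves (1). ∎

## Appendix B: Proof of Theorem 3

A coordinate is *pivotal* for a Boolean function at $x$ if flipping it changes the value of the function. The *total influence* is the expected number of pivotal coordinates. We use Friedgut's theorem in the following form.

> **Junta theorem** ([10]; see [11, Sec. 10.3]). For every $\beta\in(0,1/2)$ there is a constant $C_\beta$ with the following property. Let $g$ be a Boolean function of independent bits with common mean $p\in[\beta,1-\beta]$, and let its total influence be at most $\Gamma$, where $\Gamma\ge1$. Then $g$ agrees with probability at least $0.9$ with a Boolean function of at most $e^{C_\beta\Gamma}$ coordinates.

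Throughout, $n$ is large in terms of $\gamma$. Fix a read set $\mathcal R$ and a subset $V\subseteq\mathcal R$ of size $v=\lfloor(1+\gamma)c\rfloor\le c+f$.

**A sampling property of the graph.** For $a\in[0,1]^V$ and $j\in V$, put
$$\bar a=\frac1v\sum_{i\in V}a_i,\qquad Y_j(a)=\frac1{\varepsilon v}\sum_{i\in V:\ j\notin\mathcal H_i}a_i .$$
Call $j$ *atypical* for $a$ if $|Y_j(a)-\bar a|\ge\gamma/4$. Let $k=\lceil150/(\gamma^2\varepsilon)\rceil$. We claim that, with probability $1-o(1)$, every $a$ has fewer than $2k$ atypical indices.

If the claim fails, some $a$ and some set $J$ of $k$ indices satisfy
$$\Big|\sum_{j\in J}(Y_j(a)-\bar a)\Big|\ge k\gamma/4 .$$
By convexity, we may take $a\in\{0,1\}^V$. For fixed $(a,J)$, the variable $\varepsilon v\sum_{j\in J}Y_j(a)$ is binomial. Its mean is at most $\varepsilon kv$ and lies within $\varepsilon k$ of $\varepsilon kv\bar a$. The displayed event thus requires a deviation of at least $\gamma\varepsilon kv/5$ from the mean. By the Chernoff bound, this has probability at most $2e^{-\gamma^2\varepsilon kv/75}\le2e^{-2v}$. There are at most $4^v$ pairs $(a,J)$, so the claim follows. Fix a graph with this property.

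**A cheap code defines a Boolean function.** Suppose that a separate code has $\alpha<(2-3\gamma)(K-1)/c$. Then $v\alpha\le(2-\gamma)(K-1)$, so
$$K-1\ge(1/2+\gamma/4)\,v\alpha .$$
For $x\in\{0,1\}^V$, consider the following state.

- The servers outside $\mathcal R$ hold both versions.
- The servers in $\mathcal R\setminus V$ hold nothing.
- Each $j\in V$ holds version 1, and also holds version 2 if $x_j=1$.

Version 1 is complete, and version 2 is complete exactly when the weight $|x|$ is at least $c$.

Let $a_i(x)=\alpha_{i,2}/\alpha$ for $i\in V$. By Lemma 4, either $\bar a(x)\ge1/2+\gamma/4$ or $\bar a(x)\le1/2-\gamma/4$. Set $g(x)=1$ in the first case and $g(x)=0$ in the second. Lemma 4 and the bound $\bar a(x)\le|x|/v$ show that
$$g(x)=1\ \text{ if }|x|\ge c,\qquad g(x)=0\ \text{ if }|x|\le v/2.\tag{7}$$

**Its influence is small on every subcube.** Suppose that $x$ and $y$ differ only in coordinate $j$, and that $g(x)\ne g(y)$. The servers that miss $j$ have the same view in both states, so $Y_j(a(x))=Y_j(a(y))$. Since $|\bar a(x)-\bar a(y)|\ge\gamma/2$, the index $j$ is atypical for $a(x)$ or for $a(y)$. Charge the pair $\{x,y\}$ to an endpoint for which it is atypical. Each point is charged fewer than $2k$ times.

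Now fix any set of coordinates to any values, and let the others be independent with mean $p\in[1/4,1-\gamma/4]$. The probabilities of adjacent points in this subcube differ by a factor of at most $4/\gamma$. The total influence of the restricted function is the sum of $\Pr(x)+\Pr(y)$ over the charged pairs in the subcube. It is therefore at most
$$2k(1+4/\gamma)\le\Gamma:=10k/\gamma .$$
Differentiating one coordinate at a time also gives $\big|\frac{\partial}{\partial p}\Pr(g=1)\big|\le\Gamma$.

Let $\beta=\gamma/4$. Since $k\le150\ln n/(\gamma^2C)+1$, we can choose $C=C(\gamma)$ so that $3\Gamma e^{C_\beta\Gamma}\le\sqrt n$ for large $n$.

**The contradiction.** Start with no coordinate fixed and $p=1-\gamma/4$. Then $pv\ge(1+\gamma/2)c-1$, so (7) and the Chernoff bound give $\Pr(g=1)\ge3/4$. Repeat the following two steps.

1. Lower $p$ until $p=1/4$ or $\Pr(g=1)=1/2$. If $p=1/4$, stop. Otherwise $p$ has fallen by at least $1/(4\Gamma)$.
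2. Let $g'$ be the approximation that the junta theorem gives for the current restriction. Then $\Pr(g'=1)\ge0.4$, so $\Pr(g=0\mid g'=1)\le1/4$. Hence some assignment to the coordinates on which $g'$ depends restores $\Pr(g=1)\ge3/4$. Fix these coordinates to that assignment.

Step 2 is executed at most $3\Gamma$ times. At the end, $p=1/4$, at most $\sqrt n$ coordinates are fixed, and $\Pr(g=1)\ge1/2$. But $v\ge\gamma n$, so $|x|\le v/2$ with probability $1-o(1)$. This contradicts (7). ∎

## References

[1] R. E. Ali, V. R. Cadambe, J. Llorca, and A. M. Tulino, "Fundamental limits of erasure-coded key-value stores with side information," arXiv:1805.04337.

[2] Z. Wang and V. R. Cadambe, "Multi-version coding—An information-theoretic perspective of consistent distributed storage," *IEEE Trans. Inf. Theory*, 2018; arXiv:1506.00684.

[3] V. R. Cadambe, Z. Wang, and N. Lynch, "Information-theoretic lower bounds on the storage cost of shared memory emulation," in *Proc. ACM PODC*, 2016; arXiv:1605.06844.

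[4] A. Spiegelman, Y. Cassuto, G. Chockler, and I. Keidar, "Space bounds for reliable storage: Fundamental limits of coding," in *Proc. ACM PODC*, 2016; arXiv:1507.05169.

[5] M. Ajtai, "$\Sigma^1_1$-formulae on finite structures," *Ann. Pure Appl. Logic*, vol. 24, 1983.

[6] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, vol. 5, 1984.

[7] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[8] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting $\{0,1\}$-functions on randomly drawn points," *Inf. Comput.*, vol. 115, 1994.

[9] J. Kahn, G. Kalai, and N. Linial, "The influence of variables on Boolean functions," in *Proc. IEEE FOCS*, 1988.

[10] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, vol. 18, 1998.

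[11] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
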